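\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\NTK}{\mathrm{NTK}_{(d)}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\hW}{\hat{\mathbf{W}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bd}{\boldsymbol{\delta}}

\title{Depth-induced NTK Revisited:\\ A Short Proof of the Gaussian Limit by Cutting the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

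\begin{abstract}
Tian, Liang, Zhang, and Fan introduced a neural tangent kernel for deep shortcut networks and stated that it becomes Gaussian as the depth grows. Their argument relies on the theory of mixing sequences. We give a short proof from one deterministic estimate: cutting the network in two barely changes the unnormalized kernel. The resulting pieces are independent, so the classical central limit theorem suffices. The original statement specifies no normalization and is false for general weights, so we prove it in a corrected form that covers both of its readings. Under Gaussian initialization conditioned on the required norm bound, the kernel itself converges to a degenerate Gaussian for every admissible activation. Its rescaled fluctuations are Gaussian, possibly of variance zero, for arbitrary independent weights and a class of activations that contains all those named in the original paper. Counterexamples show that the added hypotheses cannot be dropped.

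\medskip\noindent\textbf{Keywords:} deep neural kernels, infinite depth, almost additivity, central limit theorem
\end{abstract}

\section{Introduction}
The neural tangent kernel (NTK) describes gradient training through inner products of parameter gradients. Its classical limit is taken in the width~\cite{JGH}. Zhang, Wang, and Fan~\cite{ZWF} proposed to keep the width finite and let the depth grow, in a network that feeds every $\hbar$-th layer to the output. Tian et al.~\cite{TLZF} defined a tangent kernel $\NTK$ for this network. Their main theorem~\cite[Theorem 1]{TLZF} expands the kernel as a sum over shortcuts and asserts that it has a Gaussian limit.

The difficulty is that each summand depends on all earlier layers through the forward pass, and on all later layers through the backward pass. The argument in~\cite{TLZF}, the only one we know of, uses a criterion for $\beta$-mixing from~\cite{ZWF}, closure of weak dependence under sums and products, and a central limit theorem (CLT) for stationary mixing sequences. Two of its steps are labeled there as conjectures. It also treats the forward and backward factors as independent, although the latter is computed from the former.

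In this paper, we do not estimate the dependence between summands at all. We show that the unnormalized kernel of a network is nearly the sum of those of its two parts, and then we cut repeatedly. Table~\ref{tab} compares the two routes.

Passing from almost additivity to a CLT by dyadic cutting is a known method. It was used for the range of random walks by Le Gall~\cite{LG} and by Asselah, Schapira, and Sousi~\cite{ASS}. The closest version to ours is that of Mathieu and Sisto~\cite[Section 4.2]{MS}, which contains the CLT for quasimorphisms of Bj\"orklund and Hartnick~\cite{BH} and was extended to slowly growing errors in~\cite{CGS}. Lemma~\ref{lem:merge} below is a variant of their argument, proved in full. Our own step is the observation that $\NTK$ has this structure.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Tian et al.~\cite{TLZF}} & \textbf{This paper}\\
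\midrule
Expanded form & Kronecker calculus & rank-one gradients\\
Dependence & mixing criterion and closure lemma & one deterministic inequality\\
Imported limit theorem & CLT for stationary mixing sequences & CLT for independent variables\\
Separation $\hbar$ & large, in the mixing criterion & any $\hbar\ge1$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two arguments.}\label{tab}
\end{table}

The paper makes two contributions.
\begin{itemize}
\item \textbf{A Short Proof of Existence.} Theorem~\ref{thm:main} gives the expanded form and the Gaussian limit, both for the kernel itself and for its rescaled fluctuations. The whole proof is in Subsection~\ref{sec:exist}.
\item \textbf{The Scope of the Statement.} The limit claim of~\cite{TLZF} cannot be proved exactly as printed, because Theorem~\ref{thm:counter} refutes it even for i.i.d.\ weights. That theorem also shows that our regularity exponent cannot be lowered below $1/2$. Theorem~\ref{thm:param} decides whether the limit is degenerate for the usual activations.
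\end{itemize}
Section~\ref{sec:pre} fixes the setting, Section~\ref{sec:main} contains the results, and Section~\ref{sec:concl} concludes. The appendices prove Theorems~\ref{thm:param} and~\ref{thm:counter}, neither of which is needed for Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $[K]=\{1,\dots,K\}$, $\one$ for an all-ones vector, $\|\cdot\|$ for the Euclidean or spectral norm, and $\sd$ for standard deviation. The law $\N(\mu,0)$ is the point mass at $\mu$. The letters $c,C$ denote positive constants that may change from line to line and never depend on the depth.

\begin{definition}[\cite{TLZF}]
An activation $\phi$ is \textbf{well-posed} if it is differentiable with $|\dot\phi|\le C_\phi$. A matrix $\W$ is \textbf{stable-pertinent} if $C_\phi\|\W\|\le\epsilon$. Here $C_\phi>0$ and $\epsilon\in(0,1)$ are fixed.
\end{definition}
Like~\cite{TLZF}, we also admit ReLU and Leaky ReLU, with gradients computed by the chain rule and a one-sided derivative at the kink.

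\begin{definition}
A well-posed activation is \textbf{regular} if $\phi(0)=0$, or if there is $\beta>1/2$ such that on every bounded interval
\begin{equation}\label{eq:reg}
|\dot\phi(s)-\dot\phi(t)|\le C\,\bigl|\log|s-t|\bigr|^{-\beta}\qquad\text{for } 0<|s-t|\le 1/2 .
\end{equation}
\end{definition}
Eq.~\eqref{eq:reg} is weaker than H\"older continuity of any order. ReLU, Leaky ReLU, Tanh, Sigmoid, and Softplus are all regular.

The only limit theorem we import is the bounded case of Lindeberg's CLT~\cite[Theorem 27.2]{Bil}. \emph{If $U_K$ is a finite sum of independent variables, each at most $c_K$ in absolute value, and if $c_K\to0$ and $\sd(U_K)\to s$, then $U_K-\E U_K\to\N(0,s^2)$ in distribution.} For $s=0$ this is Chebyshev's inequality.

\subsection{Shortcut-related Network and Its Kernel}
Fix $\hbar\ge1$ and widths $n_0=d,n_1,n_2,\dots$, and put $\hW^l=\W^l/\sqrt{n_l}$. The network with $K$ shortcuts and depth $L=K\hbar$ is
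\begin{equation}\label{eq:net}
\bz^0=\bx,\qquad \bu^l=\hW^l\bz^{l-1},\qquad \bz^l=\phi(\bu^l),\qquad
f(\bx)=\frac1{\sqrt M}\sum_{\kappa=0}^K\mathbf{J}^{\kappa\hbar}\bz^{\kappa\hbar},
\end{equation}
where $M=\sum_{\kappa=0}^Kn_{\kappa\hbar}$ and $\mathbf{J}^l$ is the $n_o\times n_l$ all-ones matrix. Further layers would not affect $f$. The kernel is the $n_o\times n_o$ matrix $\NTK=\sum_{\kappa=1}^K\NTK^{\kappa\hbar}$, where
\begin{equation}\label{eq:def}
\NTK^l(\bx,\bx')_{jj'}=\Bigl\langle(\W^l)^\top\frac{\partial f_j(\bx)}{\partial\W^l},\,(\W^l)^\top\frac{\partial f_{j'}(\bx')}{\partial\W^l}\Bigr\rangle
\end{equation}
with the Frobenius inner product. Stacking the columns of each gradient turns this into the block diagonal form of~\cite{TLZF}. We set $\D^l=\operatorname{diag}\dot\phi(\bu^l)$ and $\A^l=(\hW^l)^\top\D^l$.

We work in the setting of~\cite{TLZF}, a network of finite width with independently initialized layers. Precisely, \emph{all $n_l\le n_{\max}$, and the matrices $\W^1,\W^2,\dots$ are independent}. The $\kappa$-th \emph{block} is $(\W^{(\kappa-1)\hbar+1},\dots,\W^{\kappa\hbar})$. The network is \emph{homogeneous} if all blocks after the first have the same shape and law.

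An example is \emph{Gaussian initialization}: $n_{l+\hbar}=n_l$ for $l\ge1$, and each $\W^l$ is a matrix of i.i.d.\ centered Gaussians of a fixed variance, conditioned to be stable-pertinent. Without the conditioning, the norm bound would almost surely fail at some layer.

\section{Main Results}\label{sec:main}

\subsection{Existence of the Depth-induced NTK Kernel}\label{sec:exist}

\begin{theorem}[Existence of Depth-induced NTK]\label{thm:main}
Let $\phi$ be well-posed and let all weight matrices be stable-pertinent.
\begin{enumerate}
\item[(1)] \textup{(Expanded form)} For $\kappa'\in[K]$ and $l=\kappa'\hbar$,
\[
\NTK^l(\bx,\bx')=\frac1M\bigl\langle\bz^{l-1}(\bx),\bz^{l-1}(\bx')\bigr\rangle\,\Delta^l(\bx)^\top\Delta^l(\bx'),
\qquad
\Delta^l=\sum_{\kappa=\kappa'}^K\A^l\A^{l+1}\cdots\A^{\kappa\hbar}(\mathbf{J}^{\kappa\hbar})^\top .
\]
All entries of $\NTK(\bx,\bx')$ equal a single number $\Theta_K=\Theta_K(\bx,\bx')$.
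\item[(2)] \textup{(Gaussian fluctuations)} If $\phi$ is regular, then $\rho_K=\sd(M\Theta_K)/\sqrt K$ is bounded, and
\[
\frac{M(\Theta_K-\E\Theta_K)}{\sqrt K}\xrightarrow{\ \mathrm d\ }\N(0,\rho^2)
\]
along every sequence $K\to\infty$ on which $\rho_K\to\rho$. In particular, $(\Theta_K-\E\Theta_K)/\sd(\Theta_K)$ tends to $\N(0,1)$ if $\liminf\rho_K>0$.
\item[(3)] \textup{(Gaussian process)} If $\phi$ is regular and the network is homogeneous, there are constants $\mu,\sigma$ and variables $G_K\xrightarrow{\mathrm d}\N(0,\sigma^2)$, none depending on the inputs, such that
\[
\sqrt K\bigl(\Theta_K(\bx,\bx')-\mu\bigr)-G_K\to0
\]
uniformly over the weights and over bounded sets of inputs.
\item[(4)] \textup{(Unscaled kernel)} If the network is homogeneous and each $\W^l$ has a bounded density, as under Gaussian initialization, then for every well-posed $\phi$ there is a constant $\mu$ such that $\Theta_K(\bx,\bx')\to\mu$ in $L^1$ for all inputs. Thus $\Theta_K\xrightarrow{\mathrm d}\N(\mu,0)$.
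\end{enumerate}
\end{theorem}

Part (1) is the formula of~\cite[Theorem 1]{TLZF}, and part (4) is its limit claim read literally. Parts (2) and (3) give the same claim with the centering and scaling of the CLT that is invoked there~\cite[Lemma 3]{TLZF}. The proof has three steps: expand the kernel, cut the network once, and merge many independent pieces.

\begin{lemma}[Expanding]\label{lem:expand}
Let $\be^l=\one\in\mathbb R^{n_l}$ if $\hbar$ divides $l$, and $\be^l=0$ otherwise. Define
\begin{equation}\label{eq:back}
\bd^{L+1}=0,\qquad \bd^l=\A^l(\be^l+\bd^{l+1}).
\end{equation}
Then part (1) holds, and $M\Theta_K$ equals
\begin{equation}\label{eq:S}
S_K(\bx,\bx')=\sum_{\kappa=1}^K\bigl\langle\bz^{\kappa\hbar-1}(\bx),\bz^{\kappa\hbar-1}(\bx')\bigr\rangle\bigl\langle\bd^{\kappa\hbar}(\bx),\bd^{\kappa\hbar}(\bx')\bigr\rangle .
\end{equation}
\end{lemma}
\begin{proof}
Eq.~\eqref{eq:back} is ordinary back-propagation: by the chain rule, the gradient of $\sqrt Mf_j$ in $\bz^l$ is $\be^l+\bd^{l+1}$ for every $j$. Hence
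\[
(\W^l)^\top\frac{\partial f_j}{\partial\W^l}=\frac{(\W^l)^\top\D^l(\be^l+\bd^{l+1})(\bz^{l-1})^\top}{\sqrt{Mn_l}}=\frac{\bd^l(\bz^{l-1})^\top}{\sqrt M}.
\]
Insert this into Eq.~\eqref{eq:def} and use $\langle ab^\top,a'b'^\top\rangle=\langle a,a'\rangle\langle b,b'\rangle$. Unrolling Eq.~\eqref{eq:back} gives $\Delta^l=\bd^l\one^\top$.
\end{proof}

For an interval $I$ of block indices, let $S_I(\by,\by')$ be the sum~\eqref{eq:S} for the network made of these blocks alone, run on the inputs $\by,\by'$. Put $Y_I=S_I(0,0)$ and $S_\emptyset=0$. Fix any $R\ge\max\{1,|\phi(0)|\}\sqrt{n_{\max}}/(1-\epsilon)$, and consider inputs of norm at most $R$. Each layer is $\epsilon$-Lipschitz and $\|\A^l\|\le\epsilon$, so induction gives, in any such network,
\begin{equation}\label{eq:bound}
\|\bz^l\|\le|\phi(0)|\sqrt{n_{\max}}+\epsilon\|\bz^{l-1}\|\le R,\qquad
\|\bd^l\|\le\epsilon\bigl(\sqrt{n_{\max}}+\|\bd^{l+1}\|\bigr)\le R .
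\end{equation}
In particular, $\|\bu^l\|\le R/C_\phi$ and $|S_I|\le R^4|I|$.

\begin{lemma}[Cutting]\label{lem:cut}
If $\phi$ is regular, there is $\alpha\in[0,1/2)$ such that
\[
|S_I(\by,\by')-S_{I_1}(\by,\by')-Y_{I_2}|\le C|I|^\alpha
\]
whenever $I$ is split into an initial segment $I_1$, possibly empty, and the remainder $I_2$.
\end{lemma}
\begin{proof}
If $\phi(0)=0$, then $\|\bz^l\|$ shrinks by a factor $\epsilon$ at each layer. All three terms are then at most $R^4/(1-\epsilon^2)$ in absolute value, and $\alpha=0$ works. Otherwise Eq.~\eqref{eq:reg} holds. We may assume $\beta\ne1$, and we take $\alpha=\max\{1-\beta,0\}$.

Let $m+1$ be the first layer of $I_2$. Mark with a tilde the quantities of the two separate networks, with $\tilde\bz^m=0$ the input of the second. For either input, $\tilde\bz^{l-1}=\bz^{l-1}$ and $\tilde\A^l=\A^l$ for $l\le m$. After the cut, contraction and Eq.~\eqref{eq:reg} give
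\[
\|\bz^{m+j}-\tilde\bz^{m+j}\|\le R\epsilon^j\quad(j\ge0),\qquad
\|\A^{m+j}-\tilde\A^{m+j}\|\le Cj^{-\beta}\quad(j\ge1).
\]
Subtracting the backward recursions yields
\[
\|\bd^l-\tilde\bd^l\|\le\epsilon\|\bd^{l+1}-\tilde\bd^{l+1}\|+2R\|\A^l-\tilde\A^l\|\qquad(l\ne m),
\]
while $\|\bd^m-\tilde\bd^m\|=\|\A^m\bd^{m+1}\|\le R$ if $I_1\neq\emptyset$. Summing over the layers of $I$, we get
\begin{equation}\label{eq:stab}
(1-\epsilon)\sum_l\|\bd^l-\tilde\bd^l\|\le R+2R\sum_l\|\A^l-\tilde\A^l\|,
\end{equation}
and the right side is at most $C|I|^\alpha$. Each term of Eq.~\eqref{eq:S} is multilinear in four vectors of norm at most $R$. The cut therefore changes the sum by at most
\begin{equation}\label{eq:multi}
R^3\sum_{\text{both inputs}}\ \sum_l\bigl(\|\bz^{l-1}-\tilde\bz^{l-1}\|+\|\bd^l-\tilde\bd^l\|\bigr),
\end{equation}
which is at most $C|I|^\alpha$.
\end{proof}

Lemma~\ref{lem:cut} involves no probability. The next lemma, which follows~\cite{MS}, involves no network.

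\begin{lemma}[Merging]\label{lem:merge}
For each finite interval $I$ of positive integers, let $X_I$ be a function of the terms indexed by $I$ of an independent sequence. Suppose that, for some $\alpha\in[0,1/2)$ and all adjacent intervals $I,I'$,
\[
|X_I|\le C|I|,\qquad |X_{I\cup I'}-X_I-X_{I'}|\le C|I\cup I'|^\alpha .
\]
Write $X_K=X_{[K]}$. Then $s_K=\sd(X_K)/\sqrt K$ is bounded, and $(X_K-\E X_K)/\sqrt K\xrightarrow{\mathrm d}\N(0,s^2)$ along every sequence on which $s_K\to s$. If the law of $X_I$ depends only on $|I|$, then $s_K$ converges and $\E X_K=\gamma K+\mathcal O(K^\alpha)$ for some $\gamma$.
\end{lemma}
\begin{proof}
Split $[K]$ into consecutive pieces of length $b$, the last possibly shorter. Let $U$ be the sum of the independent variables $X_I$ over these pieces. Merge the pieces in pairs from the left, carrying over an unpaired last piece, and repeat until only $[K]$ remains. Round $j=0,1,\dots$ has at most $K/(2^jb)$ merges, each with an error of at most $C(2^jb)^\alpha$. The errors within a round belong to disjoint intervals, so they are independent. Since $X_K-U$ is the sum of all errors,
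\begin{align}
|X_K-U|&\le C\sum_{j\ge0}\frac K{2^jb}\,(2^jb)^\alpha\le CKb^{\alpha-1},\label{eq:mean}\\
\sd(X_K-U)&\le C\sum_{j\ge0}\sqrt{\frac K{2^jb}}\,(2^jb)^\alpha\le C\sqrt K\,b^{\alpha-1/2}.\label{eq:sd}
\end{align}
Taking $b=1$ shows that $s_K$ is bounded. Next take $b=\lceil K^{1/4}\rceil$. Then $\sd(X_K-U)=o(\sqrt K)$, and each summand of $U/\sqrt K$ is $\mathcal O(K^{-1/4})$, so Lindeberg's CLT gives the limit.

If the law of $X_I$ depends only on $|I|$, fix $b$ and let $K\to\infty$. Eqs.~\eqref{eq:mean} and~\eqref{eq:sd} give
\[
\limsup_K\Bigl|\frac{\E X_K}K-\frac{\E X_b}b\Bigr|\le Cb^{\alpha-1},\qquad
\limsup_K|s_K-s_b|\le Cb^{\alpha-1/2}.
\]
As $b$ is arbitrary, $\E X_K/K$ and $s_K$ are Cauchy, and the limit $\gamma$ of the former satisfies $|\E X_b-\gamma b|\le Cb^\alpha$.
\end{proof}

\noindent\textbf{Finishing the Proof of Theorem~\ref{thm:main}.} Part (1) is Lemma~\ref{lem:expand}.

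\smallskip
\emph{Part (2).} By Eq.~\eqref{eq:bound} and Lemma~\ref{lem:cut}, the family $Y_I$ satisfies the hypotheses of Lemma~\ref{lem:merge}. Lemma~\ref{lem:cut} with $I_1=\emptyset$ gives $|S_K(\bx,\bx')-Y_{[K]}|\le CK^\alpha=o(\sqrt K)$, so the conclusion passes to $S_K=M\Theta_K$.

\smallskip
\emph{Part (3).} Let $T_K=Y_{\{2,\dots,K+1\}}$. Lemma~\ref{lem:merge}, applied to the blocks after the first, gives $(T_K-\gamma K)/\sqrt K\xrightarrow{\mathrm d}\N(0,s^2)$. Cutting either the first or the last block off $[K+1]$ shows that $T_K$ and $S_K(\bx,\bx')$ are both within $CK^\alpha$ of $S_{K+1}(\bx,\bx')$. Since $M=d+Kn_\hbar$, we may take
\[
\mu=\gamma/n_\hbar,\qquad \sigma=s/n_\hbar,\qquad G_K=(T_K-\gamma K)/(n_\hbar\sqrt K).
\]

\emph{Part (4).} As $\Theta_K$ is bounded, part (3) settles the regular case. We may thus assume $\phi(0)\ne0$, and we argue by approximation. Let $\psi$ be Lipschitz with $|\psi|\le C_\phi$. Define $\Theta_K^\psi$ through Eqs.~\eqref{eq:back} and~\eqref{eq:S} with $\psi$ in place of $\dot\phi$, keeping the forward pass. Lemma~\ref{lem:cut} did not use that $\dot\phi$ is the derivative of $\phi$. So, as in part (3), $\Theta_K^\psi$ converges in $L^1$ to a constant $\mu_\psi$. Eqs.~\eqref{eq:stab} and~\eqref{eq:multi}, now with $\tilde\bz=\bz$, give
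\[
\limsup_K\E|\Theta_K-\Theta_K^\psi|\le C\sup\E\bigl|(\dot\phi-\psi)(u_i^l)\bigr| .
\]
Here $C$ does not depend on $\psi$, and the supremum is over $l\ge2$, coordinates $i$, and inputs of norm at most $R$. Suppose the laws of all these $u_i^l$ are bounded above by one finite measure $\nu$. We can choose $\psi\to\dot\phi$ in $L^1(\nu)$. Then the $\mu_\psi$ are Cauchy, and $\Theta_K$ converges in $L^1$ to their limit.

It remains to find $\nu$. Since $\|\bz^{l-1}\|\ge|\phi(0)|-\|\bz^{l-2}\|$, one of $\bz^{l-1},\bz^{l-2}$ has norm at least $|\phi(0)|/2$. For a fixed vector $\bz$ of at least this norm, $\hW^k\bz$ has density at most $C$. To see this, rotate $\bz$ onto the first axis and integrate out the other columns, which are bounded. Conditioning on $\bz^{l-1}$ in the first case and on $\bz^{l-2}$ in the second, we obtain for Borel sets $B$
\[
\PP(\bu^l\in B)\le C\lambda(B)+C\int\PP\bigl(\hW^l\phi(\boldsymbol v)\in B\bigr)\,\lambda(\mathrm d\boldsymbol v),
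\]
where $\lambda$ is Lebesgue measure on the ball of radius $R/C_\phi$ of the relevant dimension. By homogeneity, only finitely many different measures occur on the right, and each is finite. Let $\nu$ be the sum of their coordinate marginals.\hfill$\blacksquare$

\medskip
\noindent\textbf{Discussions on Theorem~\ref{thm:main}.} The separation $\hbar$ affects only constants, and part (2) needs no stationarity. The Gaussian process in part (3) is a single Gaussian variable shared by all pairs of inputs. This is a consequence of stable pertinence, under which the network forgets its input geometrically fast.

\subsection{Parameters of the Limit}

\begin{theorem}[Degenerate and Non-degenerate Limits]\label{thm:param}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(1)] If $\phi(0)=0$, then $|\Theta_K|\le C/K$. Hence $\mu=\sigma=0$ in the homogeneous case.
\item[(2)] Under Gaussian initialization, if $\dot\phi$ is locally Lipschitz and $\phi(0)\dot\phi(0)\ne0$, then $\mu>0$ and $\sigma>0$.
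\end{enumerate}
\end{theorem}
Thus Sigmoid and Softplus have non-degenerate Gaussian fluctuations, whereas the kernel tends to zero for ReLU, Leaky ReLU, and Tanh. The proof is in Appendix~\ref{app:param}.

\subsection{Necessity of the Hypotheses}

\begin{theorem}[Counterexamples]\label{thm:counter}
Each of the following occurs for a network with $\hbar=1$, all widths one, a well-posed activation, and i.i.d.\ stable-pertinent weights.
\begin{enumerate}
\item[(1)] For every $K$, $\Theta_K(1,1)$ equals $0$ with probability $1/2$ and is at least $1/162$ otherwise.
\item[(2)] Eq.~\eqref{eq:reg} holds with any prescribed $\beta\in(0,1/2)$, but $\sqrt K(\Theta_K-\E\Theta_K)$ is not tight at the inputs $(1,1)$.
\item[(3)] The initialization is Gaussian and $\dot\phi$ is continuous, but $\sqrt K(\Theta_K-\E\Theta_K)$ is not tight for some pair of inputs.
\item[(4)] The initialization is Gaussian and $\phi=\tanh$, but $(\Theta_K-\E\Theta_K)/\sd(\Theta_K)$ has a bounded non-constant limit at the inputs $(1,1)$.
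\end{enumerate}
\end{theorem}
Example (1) meets both hypotheses of~\cite[Theorem 1]{TLZF}. Yet its kernel has no Gaussian limit, and the atom prevents a non-degenerate Gaussian limit under any centering and scaling. Examples (2) and (3) show that regularity cannot be removed from the fluctuation results, even for Gaussian initialization. Example (4) shows that variance zero must be allowed. Appendix~\ref{app:counter} gives the constructions and also treats independence, bounded width, and homogeneity.

\section{Conclusions and Prospects}\label{sec:concl}
The Gaussian limit of the depth-induced NTK follows from the fact that one cut changes the unnormalized kernel by $\mathcal O(K^\alpha)$ with $\alpha<1/2$. The endpoint $\beta=1/2$ in Eq.~\eqref{eq:reg} is not decided here, and we have not examined the spectral and training results of~\cite{TLZF}. Since the limit does not depend on the inputs, a natural next question is what happens when $\epsilon$ approaches one as the depth grows.

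\appendix
\section{Proof of Theorem~\ref{thm:param}}\label{app:param}
Part (1) follows from $M\ge K$ and the bound $|S_K|\le R^4/(1-\epsilon^2)$ in the proof of Lemma~\ref{lem:cut}. For part (2), we use $T_K$ from the proof of Theorem~\ref{thm:main}. Its summands $\|\bz^{l-1}\|^2\|\bd^l\|^2$ are non-negative.

\smallskip\noindent\textbf{Step 1. The mean.} Let $l=\kappa\hbar$ with $3\le\kappa\le K$. Suppose that $\hW^{l-1}$ and $\hW^{l+1}$ vanish and that $\hW^l$ has a single non-zero entry $t$. Whatever the other weights are, the summand is then at least $\bigl(\phi(0)\,t\,\dot\phi(t\phi(0))\bigr)^2$, which is positive for a small fixed $t$. By Eq.~\eqref{eq:bound} and continuity, half of this bound persists on a fixed neighborhood of these three matrices. That neighborhood has positive probability, so $\E T_K\ge c(K-2)$ and $\mu>0$.

\smallskip\noindent\textbf{Step 2. The variance.} Here $\alpha=0$. Cutting on both sides of an interval $I\subseteq\{2,\dots,K+1\}$ shows that $H_I=\E[T_K\mid\text{blocks in }I]$ is within $C_0$ of $Y_I$ plus a deterministic number, where $C_0$ depends on neither $I$ nor $K$. By Step 1, we can fix $b=|I|$ so that $\E Y_I\ge2C_0+2$. Then $Y_I\ge2C_0+2$ has positive probability. So does $Y_I\le1$, since it holds when the weights in $I$ are small. The values of $H_I$ on these two events differ by at least $1$, so $\operatorname{Var}H_I\ge c$. For disjoint intervals, the centered $H_I$ are projections of $T_K$ onto mutually orthogonal subspaces of $L^2$. Bessel's inequality gives $\operatorname{Var}T_K\ge c\lfloor K/b\rfloor$, so $\sigma>0$.\hfill$\blacksquare$

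\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
All quantities are scalars, and we write layer indices as subscripts. Thus $M=K+1$, $u_k=w_kz_{k-1}$, and $\delta_k=w_k\dot\phi(u_k)(1+\delta_{k+1})$.

\subsection{Examples (1) and (2)}
The idea is to make $\dot\phi(u_l)$ remember the first weight. Let $w_l=\pm1/4$ with equal probabilities. With the activation $1+t$ and the input $1$, we have $u_l=w_l+w_lw_{l-1}+\dots+w_l\cdots w_1$. This is a bijection from the first $l$ weights onto $P_l=\{\sum_{j\le l}\pm4^{-j}\}$. Comparing sign sequences shows that each $p\in P_l$ is at distance at least $4^{-l}/6$ from every other point of $P=\bigcup_mP_m$. Let $P_l^-\subset P_l$ be the points with $w_1<0$.

Let $\eta(t)=t(1-t^2)^2$ on $[-1,1]$ and $\eta=0$ elsewhere. Then $\eta(0)=0$, $\dot\eta(0)=1$, $|\dot\eta|\le1$, and $\dot\eta$ is Lipschitz. For $\beta\in[0,1/2)$, define
\[
\phi(t)=1+t-\sum_{l\ge1}\sum_{p\in P_l^-}l^{-\beta}\,100^{-l}\,\eta\bigl(100^l(t-p)\bigr).
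\]
The bumps have disjoint supports, and the sum is locally finite away from the accumulation points of $P$. A bump of level $l$ has height at most $100^{-l}$ and lies at distance at least $4^{-l}/12$ from any accumulation point, so the sum has derivative zero at such points. Hence $\phi$ can be differentiated termwise everywhere, and we may take $C_\phi=2$ and $\epsilon=1/2$.

Since $\phi(p)=1+p$ on $P$, the forward pass is unchanged. The slope $d_l=\dot\phi(u_l)$ equals $1$ if $w_1>0$ and $1-l^{-\beta}$ if $w_1<0$.

For (1), take $\beta=0$. If $w_1<0$, then all $\delta_k$ vanish. If $w_1>0$, then $z_{k-1}\ge2/3$ and $1/6\le|\delta_k|\le1/3$, so $S_K\ge K/81$.

For (2), take $\beta>0$. Eq.~\eqref{eq:reg} holds because $|\dot\phi(s)-\dot\phi(t)|\le C\sup_l l^{-\beta}\min\{1,100^l|s-t|\}$. Let $\E^\pm$ denote expectation given the sign of $w_1$. Under either conditioning, $z_{k-1}$ and $\delta_k$ are independent, and
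\[
\E^\pm z_k^2=1+\tfrac1{16}\E^\pm z_{k-1}^2\quad(k\ge2),\qquad
\E^\pm\delta_k^2=\tfrac1{16}d_k^2\,(1+\E^\pm\delta_{k+1}^2).
\]
As $z_0=1$ and $z_1=1+w_1$, induction gives $\E^+z_k^2\ge\max\{1,\E^-z_k^2\}$. It also gives $\E^+\delta_k^2\ge1/16$ and $\E^-\delta_k^2\le(1-k^{-\beta})\E^+\delta_k^2$. Therefore
\[
\E^+S_K-\E S_K\ge\frac1{32}\sum_{k\le K}k^{-\beta}\ge\frac{K^{1-\beta}}{32}.
\]
On $\{w_1>0\}$, $S_K$ agrees with the sum for the regular activation $1+t$, so its conditional variance is $\mathcal O(K)$ by Theorem~\ref{thm:main}(2). On this event, $(S_K-\E S_K)/\sqrt K\to\infty$ in probability.\hfill$\blacksquare$

\subsection{Examples (3) and (4)}
Let each $w_k$ be standard Gaussian conditioned on $|w_k|\le1/4$, so that $C_\phi=1$ and $\epsilon=1/4$ are admissible. For (3), put
\[
N_j=\exp(64^j),\qquad h(t)=\frac34+\sum_{j\ge1}2^{-j-2}\cos(N_jt)\in[\tfrac12,1],\qquad \phi(t)=1+\int_0^t\chi h,
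\]
where $\chi:\mathbb R\to[0,1]$ is continuous, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Take $x=10$ and $x'=20$, use primes for the run on $x'$, and put $g_k=z_{k-1}\delta_k$. Consider
\[
Q_K=S_K(x,x)+S_K(x',x')-2S_K(x,x')=\sum_{k\le K}(g_k-g_k')^2 .
\]
If $w_1\ge1/5$, then $z_1=z_1'$, so $Q_K\le C$. Tightness for all three pairs of inputs would therefore force $\E Q_K=\mathcal O(\sqrt K)$. We show that this fails.

Work on the event $F=\{1/100\le w_1\le1/50\}$. For all $k\ge1$, the pre-activations lie in $[-1,1]$ and $z_k,z_k'\in[1/2,3/2]$. The distances $r_k=|z_k-z_k'|$ satisfy $1/20\le r_1\le1/5$ and $|w_k|/2\le r_k/r_{k-1}\le1/4$ for $k\ge2$. Hence $\E[\log(1/r_k)\mid F]\le Ck$. Moreover, $|\delta_k|\le1/3$, $\delta_k=g_k/z_{k-1}$, and $w_kh(u_k)=\delta_k/(1+\delta_{k+1})$. Subtracting the two runs gives, on $F$,
\begin{equation}\label{eq:Q}
\sum_{k=2}^Kw_k^2\bigl(h(w_kz_{k-1})-h(w_kz'_{k-1})\bigr)^2\le C(Q_K+1).
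\end{equation}

Now fix $z,z'\in[1/2,3/2]$ with $|z-z'|\ge N_j^{-1/2}$, and let $Z=w\,(h(wz)-h(wz'))$ for a weight $w$. Integration by parts gives $q(t):=\E[w^2\cos(tw)]=\mathcal O(1/|t|)$. Expand $\E[Zw\cos(N_jwz)]$ in the values of $q$ at $N_iz\pm N_jz$ and $N_iz'\pm N_jz$. One of these arguments is zero, and all others are at least $N_j^{1/2}$ in absolute value. Thus
\[
\E[Zw\cos(N_jwz)]=2^{-j-3}q(0)+\mathcal O(N_j^{-1/2}),
\]
and Cauchy--Schwarz gives $\E Z^2\ge c\,4^{-j}$ for large $j$.

Take $K=32^j$ with $j$ large. Markov's inequality gives $\PP(r_k\ge N_j^{-1/2}\mid F)\ge1/2$ for all $k\le K$. Taking expectations in Eq.~\eqref{eq:Q}, we get $\E Q_K\ge c\,8^j-C$, which is not $\mathcal O(\sqrt K)$.

For (4), we have $|z_k|\le4^{1-k}|w_1|$ for $k\ge1$. Each $\delta_k$ is at most $1/3$ in absolute value and converges as $K\to\infty$, being a series with geometrically bounded terms. So the uniformly bounded variables $S_K(1,1)$ converge to some $S_\infty$. Almost surely $0<S_\infty\le Cw_1^2$, so $S_\infty$ is not constant. The standardized kernel converges to $(S_\infty-\E S_\infty)/\sd(S_\infty)$.\hfill$\blacksquare$

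\subsection{Independence, Bounded Width, and Homogeneity}
Take $\phi(t)=1+t$, $\hbar=2$, $n_{2\kappa}=1$, $\W^{2\kappa-1}=0$, and $\W^{2\kappa}=(\xi_\kappa/2,0,\dots,0)$ with $\xi_\kappa\in\{0,1\}$. Then $S_K=\frac14\sum_{\kappa\le K}n_{2\kappa-1}\xi_\kappa$.
\begin{itemize}
\item If all widths are one and all $\xi_\kappa$ equal the same fair coin, then $\Theta_K$ has a two-point limit.
\item If the $\xi_\kappa$ are independent fair coins and $n_{2\kappa-1}=2^\kappa$, then the standardized kernel has a uniform limit law.
\item If all widths are one and the $\xi_\kappa$ are deterministic with divergent averages, then $\Theta_K$ has no limit.
\end{itemize}
None of the three assumptions can therefore be omitted where it is used.

\end{document}
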